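\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}

\title{A short convergence proof for global variance reduction\\ in bilevel optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SABA is a single-loop, variance-reduced algorithm for bilevel problems with $N$ samples. Dagréou, Ablin, Vaiter and Moreau showed that it converges at the rate $O(N^{2/3}/T)$, and linearly under a Polyak-\L ojasiewicz inequality. Their proof controls the distance from the inner variables to a moving target, and expands this target using third derivatives of the inner function. We give a short proof that controls the distance to the \emph{graph} of the target instead. The graph does not move, so expanding a square is enough. Both theorems then follow from one Lyapunov inequality with explicit weights. The algorithm is unchanged, and two of the original hypotheses, high-order smoothness and a bounded outer direction, are no longer needed.
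\end{abstract}

\section{Introduction}

Many learning tasks, such as tuning hyperparameters or reweighting data, ask for the parameters under which a trained model performs best. They lead to the bilevel problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^d} h(x)=F(z^*(x),x),\qquad z^*(x)=\arg\min_{z\in\R^p}G(z,x).
\end{equation}
If $F$ is $C^1$, and $G$ is $C^2$ and strongly convex in $z$, implicit differentiation yields
\begin{align}
\nabla h(x)&=\nabla_2F(z^*(x),x)+\nabla^2_{21}G(z^*(x),x)\,v^*(x),\label{eq:grad}\\
v^*(x)&=-[\nabla^2_{11}G(z^*(x),x)]^{-1}\nabla_1F(z^*(x),x).\label{eq:v}
\end{align}
We consider finite sums $F=\frac1m\sum_{j=1}^mF_j$ and $G=\frac1n\sum_{i=1}^nG_i$, and write $N=n+m$.

The SABA algorithm of Dagréou et al.~\cite{DAVM} updates $x$ together with an estimate $u=(z,v)$ of $u^*(x)=(z^*(x),v^*(x))$, and applies SAGA~\cite{SAGA} to every direction. The main theorem of that paper is
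\begin{equation}\label{eq:rate}
\frac1T\sum_{t=1}^T\E|\nabla h(x^t)|^2=O(N^{2/3}T^{-1}).
\end{equation}
A companion theorem gives linear convergence under a Polyak-\L ojasiewicz (PL) inequality.

The difficulty is that noise in $x^t$ moves the target $u^*(x^t)$. Let $\rho$ and $\gamma$ be the inner and outer step sizes. If one bounds the tracking error $\|u^t-u^*(x^t)\|^2$ using only that $u^*$ is Lipschitz, the outer variance is multiplied by $\gamma^2/\rho$, and the rate is $O(N/T)$~\cite[Appendix~D]{DAVM}. To obtain the factor $\gamma^2$, the original proof shows that $u^*$ has a Lipschitz Jacobian and then bounds a Taylor remainder. The first step uses extra derivatives of $F$ and $G$. The second uses a uniform bound on the second moment of the outer direction.

\medskip\noindent\textbf{Contributions.}\quad
We replace the tracking error by the \textbf{squared distance to the graph} of $u^*$,
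\begin{equation}\label{eq:delta}
\delta(u,x)=\min_{a\in\R^d}\ \big\{\|u-u^*(a)\|^2+K^2|x-a|^2\big\},
\end{equation}
where $K$ is a large constant. To bound $\delta$ after a step, we keep the point $a$ that was optimal before it. The bound is then a quadratic function of the step, so centered noise contributes only its variance. This gives \textbf{one descent lemma} for all three variables (Lemma~\ref{lem:descent}). Combined with an estimate on the SAGA memory, it proves \textbf{both convergence theorems for SABA} (Theorems~\ref{thm:saba} and~\ref{thm:pl}) under \textbf{weaker assumptions} than in~\cite{DAVM}. The rates of SOBA, the version without variance reduction, follow in a few lines (Theorem~\ref{thm:soba}). Besides~\eqref{eq:grad}, we use only elementary inequalities for smooth and strongly convex functions.

\medskip\noindent\textbf{Related work.}\quad
Earlier analyses handle the moving target in three ways. The first exploits its smoothness. This approach is due to Chen, Sun and Yin~\cite{CSY}, and is followed in~\cite{DAVM,SC}.

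The second changes the algorithm. Chen, Xiao and Balasubramanian~\cite{CXB} avoid high-order smoothness by adding a moving average to the outer direction of SOBA. Chu et al.~\cite{SPABA,PnP} do this for SABA, and prove~\eqref{eq:rate} for the resulting method, MA-SABA. This is the closest later result to ours. Their analysis keeps the two tracking errors and adds a recursion for the moving average. For SABA itself under standard smoothness, \cite[Table~1]{PnP} lists the complexity $O(N\epsilon^{-1})$, and we know of no earlier proof of $O(N^{2/3}\epsilon^{-1})$.

The third introduces auxiliary sequences. Huang et al.~\cite{HWML} compare the inner iterates with a run in which the outer variable is frozen at its final value. They were thereby able to remove high-order smoothness for SOBA with constant steps, so that part of Theorem~\ref{thm:soba} is not new. Chandak~\cite{Chandak} subtracts an averaged noise sequence from the outer iterate of a contractive system. These two works concern stochastic approximation without a SAGA memory. Appendix~\ref{app:comparison} compares the approaches.

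Our tools have precedents. It is classical that a squared distance, being a minimum of quadratics, has quadratic upper bounds. Reusing the previous minimizer of an envelope is the device of Davis and Drusvyatskiy~\cite{DD}, and envelopes serve to smooth Lyapunov functions in~\cite{CMSS}. Inequality~\eqref{eq:aim} below is akin to the aiming condition of~\cite{DDJ}. Our treatment of the memory, including its weight $N^{-1/3}$, follows Reddi et al.~\cite{Reddi} and~\cite{DAVM}. From~\cite{DAVM} we also take the idea of passing through $u^*(x)$ in the variance bound, which avoids assuming that $v^t$ is bounded. What we add is the use of~\eqref{eq:delta} for the bilevel dynamics.

\medskip\noindent\textbf{Notation.}\quad
The indices in $\nabla_1$ and $\nabla_2$ refer to $z$ and $x$. We write $|\cdot|$ for the Euclidean and spectral norms. The joint variables $u=(z,v)$ and $y=(u,x)$ carry the weighted norms
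\[
\|u\|^2=\kappa^2|z|^2+|v|^2,\qquad \|y\|^2=\|u\|^2+|x|^2,
\]
with associated inner product $\langle\cdot,\cdot\rangle$. The constant $\kappa\ge1$ is fixed in~\eqref{eq:constants}. A function is $K$-smooth if its gradient is $K$-Lipschitz. Finally, $\E_t$ is the expectation given all indices drawn before iteration $t$.

\section{The framework}

We recall the algorithms of~\cite{DAVM}. For $y=(z,v,x)$, with all derivatives evaluated at $(z,x)$, let
\[
\phi_i(y)=\big(\nabla_1G_i,\ \nabla^2_{11}G_i\,v,\ \nabla^2_{21}G_i\,v\big),\qquad
\psi_j(y)=\big(0,\ \nabla_1F_j,\ \nabla_2F_j\big).
\]
The full direction $D=\frac1n\sum_i\phi_i+\frac1m\sum_j\psi_j$ has three blocks,
\[
D_z=\nabla_1G,\qquad D_v=\nabla^2_{11}G\,v+\nabla_1F,\qquad D_x=\nabla^2_{21}G\,v+\nabla_2F.
\]
Put $D_u=(D_z,D_v)$ and $y^*(x)=(u^*(x),x)$. By~\eqref{eq:pb}--\eqref{eq:v},
\begin{equation}\label{eq:ongraph}
D_u(y^*(x))=0,\qquad D_x(y^*(x))=\nabla h(x).
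\end{equation}
Iteration $t$ draws $i\in\{1,\dots,n\}$ and $j\in\{1,\dots,m\}$ uniformly, independently of each other and of the past. It forms an estimate $D^t$ with $\E_tD^t=D(y^t)$ and sets
\begin{equation}\label{eq:step}
y^{t+1}=y^t+\Delta^t,\qquad \Delta^t=-(\rho D_u^t,\ \gamma D_x^t).
\end{equation}
The initialization is deterministic and arbitrary. Each iterate thus takes finitely many values, and all expectations below are finite.

\subsection{The SOBA algorithm}
SOBA uses $D^t=\phi_i(y^t)+\psi_j(y^t)$, with step sizes $\rho^t,\gamma^t$ that may depend on $t$.

\subsection{The SABA algorithm}
SABA has constant step sizes and keeps one past point per sample, $w^t_k$ for $G_k$ and $\tilde w^t_k$ for $F_k$. Its direction is
\begin{equation}\label{eq:saba}
D^t=\phi_i(y^t)-\phi_i(w_i^t)+\frac1n\sum_{k=1}^n\phi_k(w_k^t)
+\psi_j(y^t)-\psi_j(\tilde w_j^t)+\frac1m\sum_{k=1}^m\psi_k(\tilde w_k^t).
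\end{equation}
It then sets $w_i^{t+1}=\tilde w_j^{t+1}=y^t$ and leaves the other stored points unchanged.

\section{Theoretical analysis}

This section states three lemmas and the rates they imply. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Background and assumptions}

\begin{assumption}\label{ass:reg}
$F$ is $C^1$ and $G$ is $C^2$. The maps $\nabla F$, $\nabla G$, $\nabla^2_{11}G$ and $\nabla^2_{21}G$ are $\ell$-Lipschitz, and every $G(\cdot,x)$ is $\mu_G$-strongly convex. Without loss of generality, $\mu_G\le1\le\ell$.
\end{assumption}

\begin{assumption}\label{ass:bound}
We have $|\nabla_1F(z^*(x),x)|\le C_F$ for all $x$, and $h^*=\inf h>-\infty$.
\end{assumption}

\begin{assumption}[for SABA only]\label{ass:indiv}
All the maps $\nabla F_j$, $\nabla G_i$, $\nabla^2_{11}G_i$ and $\nabla^2_{21}G_i$ are $\ell$-Lipschitz.
\end{assumption}

These hypotheses are all made in~\cite{DAVM}, where the lower bound on $h$ is used implicitly in the telescoping step. That paper further assumes that $\nabla^2F$ and $\nabla^3G$ are Lipschitz and that $\E_t|D_x^t|^2\le B_x^2$. We use none of these further conditions. Our constants depend only on $\ell$, $\mu_G$ and $C_F$:
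\begin{equation}\label{eq:constants}
\kappa=\frac{\ell}{\mu_G}\Big(1+\frac{C_F}{\mu_G}\Big),\quad
\mu=\frac{\mu_G}2,\quad L=5\kappa\ell,\quad K=\frac{2L^2}{\mu^2},\quad
\bar\xi=\frac{\mu}{40K^2},\quad \bar\rho=\frac1{(5K)^3}.
\end{equation}
In particular $K\ge2L^2\ge2L\ge10$. The first lemma gathers standard regularity facts (compare~\cite{GW,DAVM}). The weight $\kappa$ lets us treat $z$ and $v$ as one variable.

\begin{lemma}\label{lem:reg}
Under Assumptions~\ref{ass:reg} and~\ref{ass:bound}, the following hold for all $y=(u,x)$ and $a\in\R^d$.
\begin{enumerate}
\item[(a)] $\|D(y)-D(y^*(a))\|\le L\|y-y^*(a)\|$. Under Assumption~\ref{ass:indiv}, the same holds with any $\phi_i$ or $\psi_j$ in place of $D$.
\item[(b)] $\langle D_u(y),u-u^*(x)\rangle\ge\mu\|u-u^*(x)\|^2$.
\item[(c)] $u^*$ is $(L/\mu)$-Lipschitz and $h$ is $K$-smooth.
\end{enumerate}
\end{lemma}

\subsection{Fundamental descent lemma}

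The minimum in~\eqref{eq:delta} is attained, since the objective is continuous and coercive in $a$. The choice $a=x$ shows that
\begin{equation}\label{eq:deltale}
0\le\delta(y)\le\|u-u^*(x)\|^2.
\end{equation}
We define a potential $\Phi$, a measure of progress $Q^t$ and the mean squared step $V^t$:
\[
\Phi(y)=h(x)-h^*+\delta(y),\qquad
Q^t=\gamma|\nabla h(x^t)|^2+\mu\rho\|u^t-u^*(x^t)\|^2,\qquad
V^t=\E_t\|\Delta^t\|^2.
\]

\begin{lemma}\label{lem:descent}
Let Assumptions~\ref{ass:reg} and~\ref{ass:bound} hold, and let $0<\gamma\le\bar\xi\rho$. Any step~\eqref{eq:step} with $\E_tD^t=D(y^t)$ satisfies
\begin{align}
\|\E_t\Delta^t\|^2&\le K\rho\,Q^t,\label{eq:mean}\\
\E_t\Phi(y^{t+1})&\le\Phi(y^t)-\tfrac34Q^t+2K^2V^t.\label{eq:descent}
\end{align}
\end{lemma}

Inequality~\eqref{eq:descent} has the same form as the descent inequality for single-level SGD: the coefficient of $V^t$ does not depend on the step sizes.

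\subsection{Analysis of SOBA}

The next result is a by-product and is not used for SABA.

\begin{theorem}[Rate of SOBA]\label{thm:soba}
Let Assumptions~\ref{ass:reg} and~\ref{ass:bound} hold, and suppose that $\E_t\|D^t\|^2\le B^2(1+\|D(y^t)\|^2)$ for all $t$. Take $\gamma^t=\xi\rho^t$, with $0<\xi\le\bar\xi$ and $0<\rho^t\le\xi^2/(8K^3B^2)$. Then
\[
\sum_{t=0}^T\gamma^t\,\E|\nabla h(x^t)|^2\le2\Phi(y^0)+4K^2B^2\sum_{t=0}^T(\rho^t)^2.
\]
\end{theorem}

The moment condition follows by adding the three blockwise conditions assumed in~\cite{DAVM}. A constant step of order $T^{-1/2}$ gives $\frac1T\sum_{t=1}^T\E|\nabla h(x^t)|^2=O(T^{-1/2})$. Steps of order $(t+1)^{-1/2}$ give $\min_{t\le T}\E|\nabla h(x^t)|^2=O(T^{-1/2}\log T)$. These are the two SOBA rates of that paper.

\subsection{Analysis of SABA}

For SABA, the variance is governed by the distance from the iterate to the stored points,
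\[
S^t=\frac1n\sum_{k=1}^n\|y^t-w_k^t\|^2+\frac1m\sum_{k=1}^m\|y^t-\tilde w_k^t\|^2.
\]

\begin{lemma}\label{lem:memory}
Let Assumptions~\ref{ass:reg}--\ref{ass:indiv} hold, and let $0<\gamma\le\bar\xi\rho$. Then SABA satisfies
\begin{align}
V^t&\le9K\rho\,Q^t+K\rho^2S^t,\label{eq:var}\\
\E_tS^{t+1}&\le\Big(1-\frac1{4N}\Big)S^t+4NK\rho\,Q^t+6V^t.\label{eq:mem}
\end{align}
\end{lemma}

Let $C^0=\|u^0-u^*(x^0)\|^2+N^{-1/3}S^0$. This constant is zero if $u^0=u^*(x^0)$ and all stored points start at $y^0$. We can now state the main theorem.

\begin{theorem}[Rate of SABA, smooth case]\label{thm:saba}
Let Assumptions~\ref{ass:reg}--\ref{ass:indiv} hold. Run SABA with $\rho=\rho'N^{-2/3}$ and $\gamma=\xi\rho$, where $0<\rho'\le\bar\rho$ and $0<\xi\le\bar\xi$. For every $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E|\nabla h(x^t)|^2\le\frac{2\,(h(x^0)-h^*+C^0)}{\xi\rho'}\cdot\frac{N^{2/3}}T.
\]
\end{theorem}

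The proof adds $N^{-1/3}$ times~\eqref{eq:mem} to~\eqref{eq:descent}. Under the PL inequality, the resulting estimate is already a contraction.

\begin{theorem}[Rate of SABA, PL case]\label{thm:pl}
In the setting of Theorem~\ref{thm:saba}, suppose that $\frac12|\nabla h(x)|^2\ge\mu_h(h(x)-h^*)$ for some $\mu_h>0$ and all $x$. Then
\[
\E h(x^T)-h^*\le(1-c)^T\,(h(x^0)-h^*+C^0),\qquad
c=\min\Big(\mu_h\gamma,\ \frac{\mu\rho}2,\ \frac1{8N}\Big).
\]
\end{theorem}

The PL theorem of~\cite{DAVM} uses an outer step of order $1/N$, and has $c=\min(\mu_h,\frac1{16P'})\gamma$ with $P'=2+4/N$. To recover it, take $\xi\le\bar\xi N^{-1/3}$. Then $\gamma\le1/(8N)$ and $\gamma\le\mu\rho/2$, so $c\ge\min(\mu_h,1)\gamma$. Theorem~\ref{thm:pl} also allows the larger step $\xi=\bar\xi$. With $\rho'=\bar\rho$, it reaches accuracy $\epsilon$ in $O((N+N^{2/3}/\mu_h)\log(1/\epsilon))$ iterations.

\section{Conclusion}

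Once the inner error is measured by the distance to the graph of the solution map, SOBA and SABA can be analyzed like SGD and SAGA. The descent argument uses only the three properties of Lemma~\ref{lem:reg}, and holds for any unbiased estimate of the directions. As in~\cite{DAVM}, our rates concern the dependence on $N$ and $T$. The step-size constants differ from the ones given there, and we have not optimized their dependence on the conditioning.

\appendix

\section{Comparison between analyses}\label{app:comparison}

\begin{center}\small
\begin{tabular}{llcl}
\toprule
Analysis & Algorithm & Smooth $u^*$ & Treatment of the moving target\\
\midrule
Dagréou et al.~\cite{DAVM} & SOBA, SABA & needed & Taylor expansions of $z^*$ and $v^*$\\
Chu et al.~\cite{SPABA,PnP} & MA-SABA & no & moving average and its error recursion\\
Huang et al.~\cite{HWML} & SOBA & no & auxiliary run, sums over past iterates\\
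Chandak~\cite{Chandak} & contractive systems & no & averaged noise and auxiliary iterates\\
This paper & SOBA, SABA & no & expansion of one square\\
\bottomrule
\end{tabular}
\end{center}

In the proof below, Lemma~\ref{lem:descent} replaces the smoothness lemmas for $z^*$ and $v^*$ in~\cite{DAVM}, the two coupled tracking recursions, the descent lemma for $h$, and their specializations to each algorithm. The original proof also solves a system of inequalities for three Lyapunov weights, once for each SABA theorem. Here the weights are $1$ and $N^{-1/3}$, and the single inequality~\eqref{eq:lyap} gives both theorems.

\section{Proofs}\label{app:proofs}

When studying one iteration, we drop the index $t$ from $y^t,u^t,x^t,\Delta^t,Q^t,V^t,S^t$, and write
\[
g=|\nabla h(x)|,\qquad e=\|u-u^*(x)\|=\|y-y^*(x)\|,\qquad\text{so that}\quad Q=\gamma g^2+\mu\rho e^2.
\]

\subsection{Proof of Lemma~\ref{lem:reg}}

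\begin{proof}
(a) Write $y^*(a)=(z',v',a)$. By~\eqref{eq:v}, $|v'|\le C_F/\mu_G$. Let $H$ be $\nabla^2_{11}G$ or $\nabla^2_{21}G$. It is $\ell$-Lipschitz, and $|H|\le\ell$ because $\nabla G$ is $\ell$-Lipschitz. Hence
\[
|H(z,x)v-H(z',a)v'|\le\ell\,|v-v'|+|H(z,x)-H(z',a)|\,|v'|\le\kappa\mu_G\|y-y^*(a)\|.
\]
The direction $D$ consists of these two products and three $\ell$-Lipschitz gradients, one of which has weight $\kappa$ in the norm. Each of the five terms thus contributes at most $\kappa\ell\|y-y^*(a)\|$. The same argument applies to $\phi_i$ and $\psi_j$.

(b) Let $r=\kappa|z-z^*(x)|$ and $s=|v-v^*(x)|$. Strong convexity gives $\kappa^2D_z(y)^\top(z-z^*(x))\ge\mu_Gr^2$. Next,
\[
D_v(y)=\nabla^2_{11}G(z,x)\,(v-v^*(x))+D_v(z,v^*(x),x).
\]
The last term is $\kappa\mu_G$-Lipschitz in $z$ and vanishes at $z=z^*(x)$, so its norm is at most $\mu_Gr$. Therefore
\[
\langle D_u(y),u-u^*(x)\rangle\ge\mu_G(r^2+s^2-rs)\ge\mu(r^2+s^2).
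\]

(c) Apply (b) and then (a) at $y=(u^*(a),x)$. Since $D_u(y^*(a))=0$, we get
\[
\mu\|u^*(a)-u^*(x)\|\le\|D_u(y)\|\le L|x-a|.
\]
By~\eqref{eq:ongraph} and (a), it follows that
\[
|\nabla h(x)-\nabla h(a)|\le L\|y^*(x)-y^*(a)\|\le L(1+L/\mu)|x-a|\le K|x-a|.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
Lemma~\ref{lem:reg}(a) with $a=x$, together with~\eqref{eq:ongraph}, gives
\begin{equation}\label{eq:bias}
\|D(y)-(0,\nabla h(x))\|\le Le.
\end{equation}
As $\gamma\le\rho$, we obtain $\|\E_t\Delta\|^2\le(\gamma g+\rho Le)^2\le2\gamma^2g^2+2\rho^2L^2e^2\le K\rho Q$. This is~\eqref{eq:mean}.

Let $a$ attain the minimum that defines $\delta(y)$. It is chosen before the indices of iteration $t$ are drawn. By~\eqref{eq:deltale}, $K|x-a|\le e$. Lemma~\ref{lem:reg}(b),(c) and~\eqref{eq:bias} then show that
\begin{equation}\label{eq:aim}
\langle D_u(y),u-u^*(a)\rangle\ge\mu e^2-\|D_u(y)\|\,\|u^*(x)-u^*(a)\|
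\ge\mu e^2-Le\cdot\frac L\mu\cdot\frac eK=\frac\mu2e^2.
\end{equation}
We use the same $a$ to bound $\delta(y^{t+1})$, and expand the square:
\begin{align*}
\E_t\delta(y^{t+1})
&\le\E_t\big[\|u-\rho D_u^t-u^*(a)\|^2+K^2|x-\gamma D_x^t-a|^2\big]\\
&\le\delta(y)-2\rho\langle D_u(y),u-u^*(a)\rangle+2\gamma K^2|x-a|\,|D_x(y)|+K^2V\\
&\le\delta(y)-\mu\rho e^2+2\gamma Ke(g+Le)+K^2V.
\end{align*}
The $K$-smoothness of $h$ and~\eqref{eq:bias} give
\[
\E_th(x^{t+1})\le h(x)-\gamma\nabla h(x)^\top D_x(y)+\tfrac K2V\le h(x)-\gamma g^2+\gamma Leg+K^2V.
\]
Adding the two bounds, we find $\E_t\Phi(y^{t+1})\le\Phi(y)-Q+2K^2V+R$, where
\[
R=\gamma\big((2K+L)eg+2KLe^2\big)\le\gamma(3Keg+K^2e^2)\le\gamma\big(\tfrac14g^2+10K^2e^2\big)\le\tfrac14Q.
\]
The three inequalities use $2L\le K$, Young's inequality and $\gamma\le\mu\rho/(40K^2)$. This proves~\eqref{eq:descent}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:soba}}

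\begin{proof}
Since $\gamma=\xi\rho\le\rho$, we have $\xi\rho\|D(y)\|\le\|\E_t\Delta\|$. The moment condition and~\eqref{eq:mean} give
\[
V\le B^2\rho^2(1+\|D(y)\|^2)\le B^2\rho^2+\frac{B^2K\rho}{\xi^2}\,Q\le B^2\rho^2+\frac{Q}{8K^2}.
\]
Thus~\eqref{eq:descent} implies $\E_t\Phi(y^{t+1})\le\Phi(y)-\frac\gamma2g^2+2K^2B^2\rho^2$. The function $\Phi$ is nonnegative and does not depend on the step sizes. Taking expectations and summing over $t$ proves the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:memory}}

\begin{proof}
\textbf{Inequality for $V$.}\quad
For any point $w$, two applications of Lemma~\ref{lem:reg}(a) with $a=x$ give
\[
\|\phi_i(y)-\phi_i(w)\|\le Le+L\|w-y^*(x)\|\le2Le+L\|y-w\|.
\]
The square is at most $8L^2e^2+2L^2\|y-w\|^2$, and likewise for $\psi_j$. Given the past, \eqref{eq:saba} is a constant plus the independent terms $\phi_i(y)-\phi_i(w_i^t)$ and $\psi_j(y)-\psi_j(\tilde w_j^t)$. Bounding the variance of each by its second moment yields
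\[
\E_t\|D^t-D(y)\|^2\le16L^2e^2+2L^2S.
\]
Using $\gamma\le\rho$, then~\eqref{eq:mean} and $2L^2\le K\mu\le K$, we conclude that
\[
V\le\|\E_t\Delta\|^2+\rho^2(16L^2e^2+2L^2S)\le9K\rho Q+K\rho^2S.
\]

\noindent\textbf{Inequality for $S$.}\quad
Let $b_k=y-w_k^t$, with mean $\bar b$, and let $A^t=\frac1n\sum_k\|b_k\|^2$ be the first term of $S^t$. The iteration turns $b_k$ into $b_k+\Delta$ for $k\ne i$, and $b_i$ into $\Delta$. Since $\|b_i+\Delta\|^2\ge\frac12\|b_i\|^2-\|\Delta\|^2$,
\begin{align*}
A^{t+1}&=\frac1n\sum_{k=1}^n\|b_k+\Delta\|^2-\frac1n\|b_i+\Delta\|^2+\frac1n\|\Delta\|^2\\
&\le A^t+2\langle\bar b,\Delta\rangle-\frac1{2n}\|b_i\|^2+3\|\Delta\|^2.
\end{align*}
This holds for every draw, so it does not matter that $\Delta$ depends on $i$. We have $\E_t\|b_i\|^2=A^t$. Also $\|\bar b\|^2\le A^t$, so that $2\langle\bar b,\E_t\Delta\rangle\le\frac1{4n}A^t+4n\|\E_t\Delta\|^2$. With~\eqref{eq:mean}, this gives
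\[
\E_tA^{t+1}\le\Big(1-\frac1{4n}\Big)A^t+4nK\rho Q+3V.
\]
The second term of $S^t$ satisfies the same bound with $m$ in place of $n$. Adding the two gives~\eqref{eq:mem}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:saba} and~\ref{thm:pl}}

\begin{proof}
Let $\calL^t=\Phi(y^t)+N^{-1/3}S^t\ge0$. By~\eqref{eq:deltale}, $\calL^0\le h(x^0)-h^*+C^0$. We combine~\eqref{eq:descent} and~\eqref{eq:mem}, noting that $2K^2+6\le3K^2$. We then insert~\eqref{eq:var} and $\rho=\rho'N^{-2/3}$:
\begin{align*}
\E_t\calL^{t+1}-\calL^t
&\le-\big(\tfrac34-4K\rho'\big)Q-\tfrac14N^{-4/3}S+3K^2V\\
&\le-\big(\tfrac34-31K^3\rho'\big)Q-\big(\tfrac14-3K^3(\rho')^2\big)N^{-4/3}S.
\end{align*}
Since $K^3\rho'\le1/125$, we arrive at
\begin{equation}\label{eq:lyap}
\boxed{\ \E_t\calL^{t+1}\le\calL^t-\frac\gamma2\,g^2-\frac{\mu\rho}2\,e^2-\frac1{8N}\,N^{-1/3}S.\ }
\end{equation}
Taking expectations and summing gives $\frac\gamma2\sum_{t=0}^T\E|\nabla h(x^t)|^2\le\calL^0$. As $\gamma=\xi\rho'N^{-2/3}$, this proves Theorem~\ref{thm:saba}.

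Under the PL inequality, $\frac12g^2\ge\mu_h(h(x)-h^*)$. Moreover $e^2\ge\delta(y)$ by~\eqref{eq:deltale}. Each of the three terms subtracted in~\eqref{eq:lyap} is therefore at least $c$ times the corresponding term of
\[
\calL^t=(h(x)-h^*)+\delta(y)+N^{-1/3}S.
\]
Hence $\E_t\calL^{t+1}\le(1-c)\calL^t$, and $\E h(x^T)-h^*\le\E\calL^T\le(1-c)^T\calL^0$. This proves Theorem~\ref{thm:pl}.
\end{proof}

\end{document}
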